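# Imprecise Bandits with Latent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kosoy's linear imprecise bandits, the admissible expected outcomes of an arm lie in the *kernel* of an operator that is linear in the unknown hypothesis, and regret is polynomial in all dimensions. We show that this fails when the kernel is replaced by an *image*, that is, when nature acts through $k$ latent parameters. For well-conditioned classes of dimension $D$ and time horizon $N$, the minimax regret is
$$\min\left(N,\ \sqrt{D\binom{D+k}{k+1}N}\right)$$
up to a factor of $O(k^{3/2}\sqrt{\ln N})$. For fixed $k$ this is $\tilde\Theta(D^{1+k/2}\sqrt N)$, and for $D=2k+1$ regret can stay linear for $2^k$ rounds. We also determine how far the original theorem can be improved when the hypotheses have few non-linear parameters. For *every* polynomial family with $p$ independent parameters spanning $D\ge2$ dimensions, the worst-case regret is $\tilde\Theta(\min(N,\sqrt{pDN}))$.

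## 1 Notation

For a normed space $\mathcal Y$, the dual $\mathcal Y^\star$ carries the dual norm, and $\operatorname{dist}(y,X)$ is the distance from a point to a set. The indicator of a condition $A$ is $\mathbf 1_A$. For a distribution $w$ on a finite set, $\mathrm E_w f:=\sum_\theta w(\theta)f(\theta)$. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

## 2 Background

### 2.1 Imprecise Bandits

We use the framework of [1], including its Assumptions 1–3. There is a compact set of arms $\mathcal A$, a finite-dimensional space $\mathcal Y$, a functional $\mu\in\mathcal Y^\star$, and a compact convex set of outcomes $\mathcal D$ with affine hull $\mu^{-1}(1)$. The unit ball of $\mathcal Y$ is the absolute convex hull of $\mathcal D$. The known reward $r:\mathcal A\times\mathcal D\to\mathbb R$ is convex and 1-Lipschitz in the outcome.

The hypotheses form a compact subset $\mathcal H$ of a vector space $\mathcal Z$ of dimension $D$. Each $\theta\in\mathcal H$ assigns to each arm $x$ a linear subspace $K_\theta(x)\subseteq\mathcal Y$ that meets $\mathcal D$. For a subspace $K$, write $K^+:=K\cap\mathcal D$ and $K^\flat:=K\cap\mu^{-1}(1)$.

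On round $n$ the agent selects $x_n$. Nature, knowing the history and $x_n$, picks any distribution on $\mathcal D$ whose mean lies in $K_\theta(x_n)^+$. The agent observes a sample $y_n$ from it. The value of $\theta$ is
$$v(\theta):=\max_{x\in\mathcal A}\ \min_{y\in K_\theta(x)^+}r(x,y),$$
and we fix a maximizing arm $x_\theta$. The expected regret of an agent policy $\varphi$ is
$$\mathrm{ERg}_\theta(\varphi;N):=Nv(\theta)-\inf_{\text{nature}}\mathrm E\sum_{n<N}r(x_n,y_n).$$

The parameter $S$ is the largest number in $[0,1]$ such that
$$\operatorname{dist}(y,\mathcal D)\ge S\cdot\operatorname{dist}(y,K_\theta(x)^+)\quad\text{for all }x,\ \theta\text{ and }y\in K_\theta(x)^\flat .$$
We assume $S>0$.

### 2.2 Linear Imprecise Bandits

The remaining assumption of [1] links different hypotheses.

**Assumption 4.** $K_\theta(x)=\ker F_{x\theta}$, where $F_{xz}:\mathcal Y\to\mathcal W$ is continuous in $x$, linear in $z\in\mathcal Z$, and onto for $z\in\mathcal H$.

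Let $D_W:=\dim\mathcal W$. Give $\mathcal W$ the norm $\|w\|:=\max_{x,\theta}\min\{\|y\|:F_{x\theta}y=w\}$, and let $R:=\max_{x,\theta}\|F_{x\theta}\|$. When $D_W=1$, this is the ratio of the largest to the smallest dual norm among the functionals $F_{x\theta}$.

For rewards in $[-1,1]$, Theorem 6.1 of [1] gives regret $\tilde O(RS^{-1}D^2D_W^{5/6}\sqrt N)$. For finitely many arms and outcomes, Appel and Kosoy [2] improve this to $\tilde O(RS^{-1}D\sqrt{D_WN})$. Neither bound depends on $\dim K_\theta(x)$. The lower bound on dimension dependence in [1] is $\Omega(D\sqrt N)$, inherited from stochastic linear bandits [4].

## 3 Motivation

Section 3 of [1] suggests building an imprecise bandit from a parametric model by dividing its parameters into two groups. The stable ones become the hypothesis, and the unpredictable ones are handed to nature. The simplest result of this recipe is
$$\mathrm E[y]=g_0(x,\theta)+u_1g_1(x,\theta)+\dots+u_kg_k(x,\theta),\tag{1}$$
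where the $g_i$ are linear in $\theta$. On each round nature secretly picks any $u\in\mathbb R^k$ that keeps the mean in $\mathcal D$.

**Example 3.1.** Under treatment $x$, a symptom has expected level $\langle a_x,\theta\rangle+u$, where $u$ is an unpredictable disturbance. A blood marker responds to the disturbance with an unknown sensitivity that depends on the treatment, so its expected level is $\langle b_x,\theta\rangle u$. Eliminating $u$ gives a constraint that is quadratic in $\theta$.

Equation (1) gives generators for $K_\theta(x)$, whereas Assumption 4 asks for equations. For a single subspace these descriptions are interchangeable, so one might expect the polynomial bounds to carry over. We show that they do not, and determine the cost.

Eliminating the latent parameters produces many linear features of $\theta$, which lie on a variety of small dimension. This leads to a question raised in Section 9 of [1]: can a non-linear dimension take the place of the linear one in the regret bound? We answer it for the number of parameters of a polynomial family. That number can replace one factor of $\sqrt D$ in $D\sqrt N$, and there is no family for which it can do more.

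### Related Work

Appel and Kosoy [2] bound regret through a decision-estimation coefficient and a covering number. Our upper bounds have the shape their theory suggests. We prove them directly, for general outcome spaces. Our main contribution is the pair of lower bounds, which show that the two complexities must be paid as a product. Kosoy and Pathak [3] prove NP-hardness for several variants of linear imprecise bandits. Our lower bounds hold for computationally unbounded agents.

For stochastic bandits with low-rank polynomial rewards of degree $d$, Huang et al. [6] obtain rates of order $\sqrt{D^dN}$. Our constraints have degree $d=k+1$, and our rate is larger by $\sqrt D$. The lower bound $\Omega(\sqrt{pDN})$ is known for the particular family of $p$-sparse vectors [7, Chapter 24]. For stochastic bandits with an $\ell\times\ell$ parameter matrix of rank $\rho$, Lu, Meisami and Tewari [8] give $\tilde O(\sqrt{\rho\ell^3N})$ and $\Omega(\rho\ell\sqrt N)$. In the imprecise setting we show that the former rate is the true one.

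Our algorithm combines the covariance weighting of GeometricHedge [5], the betting hypotheses of [2], and a bonus for high value as in [9]. The first lower bound contains the standard hypercube argument [7, Chapter 24]. The second uses Doob's conditioned random walk, much as the informed trader in [10] makes his orders look like noise.

Section 4 defines the setting and Section 5 the algorithm. Sections 6 and 7 state the upper and lower bounds, Section 8 treats special cases, and Section 9 summarizes. The proofs are in the appendices.

## 4 Setting

We replace Assumption 4 by its mirror image.

**Assumption 4′.** $K_\theta(x)=\operatorname{span}\{g_0(x,\theta),\dots,g_k(x,\theta)\}$, where the $g_i:\mathcal A\times\mathcal Z\to\mathcal Y$ are continuous in $x$, linear in the second argument, and linearly independent for $\theta\in\mathcal H$.

We call this a bandit with *$k$ latent parameters*. Equation (1) is the case where $\mu(g_0)=1$ and $\mu(g_i)=0$ for $i\ge1$. Stochastic linear bandits have $k=0$.

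The role of $R$ is played by a ratio of volumes. Define
$$\operatorname{vol}(x,\theta):=\max\Big\{\det\big[\alpha_i(g_j(x,\theta))\big]_{i,j=0}^k\ :\ \alpha_i\in\mathcal Y^\star,\ \|\alpha_i\|\le1\Big\},\qquad V:=\sup_{x,\theta,\theta'}\frac{\operatorname{vol}(x,\theta')}{\operatorname{vol}(x,\theta)} .$$
If $\mathcal Y$ has the $\ell_\infty$ norm, multilinearity shows that $\operatorname{vol}$ is the largest absolute value of a maximal minor of $[g_0\cdots g_k]$.

## 5 Algorithm

The algorithm uses the bandit only through the following structure.

**Definition 5.1.** Let $\mathcal F$ be a finite-dimensional space of bounded functions on $\mathcal H$. A *system of tests of size $L$ in $\mathcal F$* assigns to each $\theta\in\mathcal H$ a function $\tau_\theta(y,\theta')$, linear in $y$ and with $\tau_\theta(y,\cdot)\in\mathcal F$. We require, for all $y\in\mathcal D$ and $\theta'\in\mathcal H$:

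1. $v(\theta)-r(x_\theta,y)\le\tau_\theta(y,\theta)$.
2. $\tau_\theta(y,\theta')=0$ whenever $y\in K_{\theta'}(x_\theta)$.
3. $|\tau_\theta(y,\theta')|\le L$.

**Proposition 5.1.** *Under Assumption 4′ there are tests of size $4(k+2)VS^{-1}$ in the homogeneous polynomials of degree $k+1$. Under Assumption 4 there are tests of size $4RS^{-1}$ in the linear functions.*

Let $w$ be a distribution of full support on a finite set $\mathcal H_0\subseteq\mathcal H$. Take a basis $(f_i)$ of $\mathcal F|_{\mathcal H_0}$ that is orthonormal in $L^2(w)$, and put $\kappa_w(\theta,\theta'):=\sum_if_i(\theta)f_i(\theta')$. For $f\in\mathcal F$ and $\theta\in\mathcal H_0$,
$$\mathrm E_w[\kappa_w(\theta,\cdot)f]=f(\theta),\qquad \mathrm E_w[\kappa_w(\theta,\cdot)^2]=\kappa_w(\theta,\theta),\qquad\sum_\theta w(\theta)\kappa_w(\theta,\theta)\le\dim\mathcal F.\tag{2}$$

**Algorithm 1.** The inputs are $\eta\in(0,\frac12]$ and $\mathcal H_0$. Start with $w$ uniform on $\mathcal H_0$. On every round:

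1. Let $\hat\theta\in\mathcal H_0$ maximize $v(\theta)/L-4\eta\,\kappa_w(\theta,\theta)$.
2. Set $b(\theta):=\kappa_w(\hat\theta,\theta)$ if its absolute value is at most $1/(2\eta)$, and $b(\theta):=0$ otherwise.
3. Select the arm $x_{\hat\theta}$ and observe $y$.
4. Multiply each $w(\theta)$ by $\exp\big(\frac\eta L\,[v(\theta)-b(\theta)\tau_{\hat\theta}(y,\theta)]\big)$ and normalize.

By (2), a shortfall in reward is charged to the hypotheses collectively. By property 2, the true hypothesis pays nothing in expectation.

## 6 Upper Regret Bounds

**Theorem 6.1.** *Suppose Assumption 4′ holds, and let $M:=\binom{D+k}{k+1}$. For every $N\ge1$, Algorithm 1 with suitable inputs satisfies, for all $\theta\in\mathcal H$,*
$$\mathrm{ERg}_\theta\le20(k+2)VS^{-1}\min\Big(N,\ \sqrt{DMN\ln\big(90(k+1)M^2N\big)}\Big).$$

**Theorem 6.2.** *Suppose Assumption 4 holds and $\mathcal H\subseteq\Phi(\mathbb R^p)$, where $\Phi:\mathbb R^p\to\mathcal Z$ is a polynomial map of degree $d\ge1$. For every $N\ge1$, Algorithm 1 with suitable inputs satisfies, for all $\theta\in\mathcal H$,*
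$$\mathrm{ERg}_\theta\le20RS^{-1}\min\Big(N,\ \sqrt{pDN\ln(90dD^2N)}\Big).$$

Both theorems and Proposition 5.1 are proved in Appendix A.

## 7 Lower Regret Bounds

The bounds in this section also hold for randomized agents.

### 7.1 Scaling with $k$

Our main result shows that the binomial coefficient in Theorem 6.1 and the additional factor $D$ are necessary together.

**Theorem 7.1.** *Let $k\ge1$, $D\ge2$ and $N\ge1$. There is a bandit with $k$ latent parameters and $\dim\mathcal Z=D$ such that every agent policy $\varphi$ satisfies*
$$\max_{\theta\in\mathcal H}\mathrm{ERg}_\theta(\varphi;N)\ge\frac1{6000}\min\left(N,\ \sqrt{\frac D{k+1}\binom{D+k}{k+1}N}\right).$$
*In this bandit $V=1$, $S\ge\frac13$, the outcome space is a cube, and every $K_\theta(x)$ is a hyperplane. The reward is a fixed linear function of the outcome with values in $[-1,1]$.*

The proof is in Appendix B. The arms are grouped into boxes, one of which holds a stochastic linear bandit. In all other boxes, the latent parameters let nature choose the reward freely. Nature fills each of these with a *decoy*, an independent linear bandit drawn from the same prior as the true one.

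Detecting a signal in a box then tells the agent nothing about whether the box is real. For fixed $k$, it must pay the cost of a $\Theta(D)$-dimensional bandit in each of $\Theta(D^k)$ boxes. The decoys belong to nature's policy, so they use no dimensions of $\mathcal Z$.

### 7.2 Scaling with $p$

The second lower bound stays within the assumptions of [1], and shows that Theorem 6.2 is sharp for each family separately.

**Theorem 7.2.** *Let $D\ge2$. Let $\Phi:\mathbb R^p\to\mathcal Z$ be any polynomial map whose image spans $\mathcal Z$ and whose differential has rank $p$ at some point. For every $N\ge1$ there is a bandit satisfying Assumption 4, with $\mathcal H\subseteq\Phi(\mathbb R^p)$, such that every agent policy $\varphi$ satisfies*
$$\max_{\theta\in\mathcal H}\mathrm{ERg}_\theta(\varphi;N)\ge\frac1{100}\min\big(N,\sqrt{pDN}\big).$$
*In this bandit $D_W=1$, $R\le2$, $S\ge\frac13$, and rewards lie in $[-1,1]$.*

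The proof is in Appendix C. This time nature makes the true box look exactly like an empty one. It pays for the disguise by gradually revealing other bits of the hypothesis, and $p$ parameters supply $\Omega(p)$ such bits.

## 8 Special Cases

**Example 8.1.** Among bandits with $V=1$ and $S\ge\frac13$, Theorems 6.1 and 7.1 differ by a factor of $O(k^{3/2}\sqrt{\ln N})$, uniformly over $k\ge1$ and $D,N\ge2$. For fixed $k$ and $N\ge D^{k+2}$, the minimax regret is therefore $\tilde\Theta(D^{1+k/2}\sqrt N)$. For $k=1$ the hard instance has the form of Example 3.1, and the rate is $D^{3/2}\sqrt N$.

The exponential growth in $k$ persists when the generators are well conditioned in operator norm as well as in volume.

**Proposition 8.1.** *For every $k\ge1$ there is a bandit with $k$ latent parameters, $D=2k+1$, $V=1$ and $S\ge\frac13$, in which every policy has worst-case regret at least $N/700$ for all $N\le2^k$. Moreover, for all $x,\theta$ and $u\in\mathbb R^{k+1}$,*
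$$\tfrac13\|u\|_\infty\le\Big\|\sum_{i=0}^ku_ig_i(x,\theta)\Big\|\le2k\|u\|_\infty .$$

See Appendix B for the proof. By Theorem 6.1 of [1], every description of this class by Assumption 4 must have either $R$ or $\dim\mathcal Z$ exponential in $k$.

**Example 8.2.** Let $\mathcal Z$ consist of the $\ell\times\ell$ matrices, $\ell\ge2$, and suppose all hypotheses have rank at most $\rho$. Apply Theorem 6.2 to $(U,U')\mapsto UU'$, which has $2\rho\ell$ parameters. Apply Theorem 7.2 to the same map with the top $\rho\times\rho$ block of $U$ fixed to the identity, which leaves $\rho(2\ell-\rho)$ independent parameters. For $R\le2$, $S\ge\frac13$ and $N\ge\rho\ell^3$, the worst-case regret is $\tilde\Theta(\sqrt{\rho\ell^3N})$.

## 9 Summary

The polynomial regret of linear imprecise bandits depends on the hypothesis entering the *equations* of the credal set linearly. When it enters the generators instead, each of a fixed number of latent parameters costs a factor of $\sqrt D$. Under the original assumption, the worst-case rate of a polynomial family is governed by the geometric mean of its linear dimension and its number of parameters.

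Some questions remain:

- We have not closed the gap of $k^{3/2}\sqrt{\ln N}$.
- Our lower bounds keep $V$, $R$ and $S$ constant, so they do not address the dependence on these parameters.
- Algorithm 1 enumerates a net of hypotheses and is not computationally efficient.

## Appendix A: Main Upper Bound

We construct the tests, bound the size of a net, and then analyze the weights.

### A.1 Constructing the Tests

*Proof of Proposition 5.1.* Fix $\theta$, and put $x:=x_\theta$ and $K:=K_\theta(x)$. We begin with a variant of Lemmas A.2 and A.7 of [1].

Given $y\in\mathcal D$, let $y'$ be a nearest point of $K$, and take any $y^0\in K^+$. The point $y'':=y'+\mu(y-y')y^0$ lies in $K^\flat$. Since $\|\mu\|=1$ and $\|y^0\|\le1$, we have $\|y-y''\|\le2\operatorname{dist}(y,K)$. The definition of $S$ gives $\operatorname{dist}(y'',K^+)\le S^{-1}\|y-y''\|$. Hence $\operatorname{dist}(y,K^+)\le4S^{-1}\operatorname{dist}(y,K)$, and since $r$ is 1-Lipschitz,
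$$r(x,y)+4S^{-1}\operatorname{dist}(y,K)\ge v(\theta).$$

The distance from $y$ to $K$ is the maximum of $\lambda(y)$ over functionals of norm at most 1 that vanish on $K$. As $r(x,\cdot)$ is convex, the minimax theorem yields a single $\lambda\in\mathcal Y^\star$ with
$$\lambda|_K=0,\qquad\|\lambda\|\le4S^{-1},\qquad v(\theta)-r(x,y)\le\lambda(y)\ \text{ for all }y\in\mathcal D.$$

Under Assumption 4′, choose $\alpha_0,\dots,\alpha_k$ attaining $\operatorname{vol}(x,\theta)$, and define
$$\tau_\theta(y,z):=\frac1{\operatorname{vol}(x,\theta)}\det\begin{bmatrix}\lambda(y)&\big(\lambda(g_j(x,z))\big)_j\\ \big(\alpha_i(y)\big)_i&\big(\alpha_i(g_j(x,z))\big)_{ij}\end{bmatrix}.$$
This is linear in $y$ and homogeneous of degree $k+1$ in $z$. At $z=\theta$ the first row is $(\lambda(y),0,\dots,0)$, so $\tau_\theta(y,\theta)=\lambda(y)$, which gives property 1. If $y\in K_z(x)$, the columns are dependent, which gives property 2. Expanding along the first column produces $k+2$ terms, each of absolute value at most $\|\lambda\|\operatorname{vol}(x,z)$. This gives property 3.

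Under Assumption 4, write $\lambda=\omega\circ F_{x\theta}$ with $\omega\in\mathcal W^\star$. The definition of the norm on $\mathcal W$ implies $\|\omega\|\le\|\lambda\|$. Then $\tau_\theta(y,z):=\omega(F_{xz}y)$ has all three properties. ∎

### A.2 The Net

Define a pseudometric on $\mathcal H$ by
$$\delta(\theta,\theta'):=\sup\Big\{|f(\theta)-f(\theta')|\ :\ f\in\mathcal F,\ \sup_{\mathcal H}|f|\le1\Big\}.$$
We use Warren's theorem [11]: for $m\ge q$, any $m$ real polynomials of degree at most $d$ in $q$ variables realize at most $(4edm/q)^q$ sign patterns in $\{-,+\}^m$. Repeating polynomials if necessary, the weaker bound $(4edm)^q$ holds for every $m\ge1$.

**Lemma A.1.** *Suppose $\dim\mathcal F\le M$. Suppose also that $\mathcal H$ is parametrized by a subset of $\mathbb R^q$, and that every $f\in\mathcal F$ is a polynomial of degree at most $d$ in the parameters. Then $(\mathcal H,\delta)$ has a $1/N$-net $\mathcal H_0$ with $1+\ln|\mathcal H_0|\le q\ln(90dM^2N)$.*

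*Proof.* Take an Auerbach basis $(f_i)$ of $\mathcal F$ for the supremum norm. Then $|f_i|\le1$ on $\mathcal H$, and $\delta(\theta,\theta')\le\sum_i|f_i(\theta)-f_i(\theta')|$.

Consider a finite set of hypotheses at pairwise distance at least $1/N$. Take a grid of spacing $1/(MN)$, shifted to avoid all values of the $f_i$ on this set. The functions $f_i-t$, for grid points $t\in[-1,1]$, are at most $3M^2N$ polynomials. Two of our hypotheses with the same sign pattern would be at distance less than $1/N$. So the set has at most $(33dM^2N)^q$ elements. A maximal such set is the required net. ∎

### A.3 Proof of the Upper Bounds

**Lemma A.2.** *Suppose there are tests of size $L$ in $\mathcal F$, with $\dim\mathcal F\le M$. Let $\mathcal H_0$ be a $1/N$-net and $h:=1+\ln|\mathcal H_0|$. With $\eta:=\min\big(\frac12,\sqrt{h/(6MN)}\big)$, Algorithm 1 has regret at most $5L\min(N,\sqrt{hMN})$.*

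*Proof.* Divide rewards and tests by $L$, so that $L=1$. For $y\in K_{\theta'}(x_\theta)^+$, properties 1–3 give
$$v(\theta)-r(x_\theta,y)\le\tau_\theta(y,\theta)=\tau_\theta(y,\theta)-\tau_\theta(y,\theta')\le\min(1,\delta(\theta,\theta')).$$
Therefore $v(\theta)-v(\theta')\le\min(1,\delta(\theta,\theta'))$. Shifting rewards changes neither the algorithm nor its regret, so we may assume $0\le v\le1$. By properties 1 and 3, each round has regret at most 2. This proves the claim when $\eta=\frac12$, so assume $\eta=\sqrt{h/(6MN)}$.

Index the variables of the algorithm by the round, and write
$$\gamma_n(\theta):=v(\theta)-b_n(\theta)\tau_{\hat\theta_n}(y_n,\theta),\qquad\kappa_n:=\kappa_{w_n}(\hat\theta_n,\hat\theta_n).$$
We have $|\eta\gamma_n|\le1$. Using $e^t\le1+t+t^2$ on $[-1,1]$ and telescoping the normalizing constants, we get, for every $\theta^\circ\in\mathcal H_0$,
$$\sum_n\gamma_n(\theta^\circ)\le\frac{\ln|\mathcal H_0|}\eta+\sum_n\big(\mathrm E_{w_n}\gamma_n+\eta\,\mathrm E_{w_n}\gamma_n^2\big).\tag{3}$$

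Step 2 changes $\kappa_{w_n}(\hat\theta_n,\theta)$ by at most $2\eta$ times its square. Hence (2) gives
$$\mathrm E_{w_n}\gamma_n\le\mathrm E_{w_n}v-\tau_{\hat\theta_n}(y_n,\hat\theta_n)+2\eta\kappa_n,\qquad\mathrm E_{w_n}\gamma_n^2\le2+2\kappa_n .$$
Step 1 and (2) give $v(\hat\theta_n)-4\eta\kappa_n\ge\mathrm E_{w_n}v-4\eta M$. Together with property 1, these inequalities bound the $n$-th summand on the right of (3) by $r(x_n,y_n)+6\eta M$.

Now let $\theta^*$ be the true hypothesis, and choose $\theta^\circ$ within $1/N$ of it. Given the past, $b_n$ is fixed and the mean of $y_n$ lies in $K_{\theta^*}(x_n)^+$. By property 2, the conditional mean of $\tau_{\hat\theta_n}(y_n,\theta^\circ)$ has absolute value at most $1/N$. Thus
$$\mathrm E\,\gamma_n(\theta^\circ)\ge v(\theta^*)-\frac1N-\frac1{2\eta N}\ge v(\theta^*)-\frac1{\eta N}.$$
Taking expectations in (3) bounds the regret by $h/\eta+6\eta MN\le5\sqrt{hMN}$. ∎

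Theorem 6.1 follows from Proposition 5.1 and the two lemmas, with $q=D$, $d=k+1$ and $M=\binom{D+k}{k+1}$. Theorem 6.2 follows with $q=p$ and $M=D$.

## Appendix B: Lower Bound for Scaling with $k$

### B.1 The Bandit

Fix positive integers $J,p$ with $J+p=D$. Let $\mathcal B$ be a non-empty set of vectors in $\mathbb Z_{\ge0}^J$ whose coordinates sum to $k$. Its elements are the *boxes*. Put
$$B:=|\mathcal B|,\qquad\Delta:=\tfrac1{56}\min\big(1,\ p\sqrt{B/N}\big),\qquad\mathcal A=\mathcal H:=\mathcal B\times\{\pm1\}^p\subset\mathbb R^D.$$
We write arms as $x=(b,a)$ and hypotheses as $\theta=(\beta,\sigma)$. Since $\frac1k\sum_i\beta_i=1$ on $\mathcal H$, every affine function of $\theta$ agrees there with a linear one.

For a box $b$, list the $k$ affine functions
$$\frac{\beta_i-j}{b_i-j},\qquad1\le i\le J,\quad0\le j<b_i,$$
in any order, as $z_1,\dots,z_k$. If $\beta=b$, they all equal 1. If $\beta\ne b$, then $\beta_i<b_i$ for some $i$, so one of them vanishes.

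Fix $\varepsilon\in(0,1/k]$ such that $\varepsilon|z_{j+1}\cdots z_k|\le1$ for all $0<j<k$ and all $b,\beta\in\mathcal B$. Put $c_0=c_k:=1$, and $c_j:=\varepsilon$ for $0<j<k$.

Let $\mathcal Y$ have basis $e_*,e_0,\dots,e_k$. Let $\mu(y):=y_*$ and $\mathcal D:=\{y:y_*=1,\ |y_j|\le1\text{ for all }j\}$, so that the norm is $\ell_\infty$. With $t:=\langle a,\sigma\rangle/p$, define
$$g_0:=e_*+\Delta t\,e_0,\qquad g_i:=\frac{e_{i-1}}{c_{i-1}}-z_i\frac{e_i}{c_i}\quad(1\le i\le k),\qquad r(x,y):=\frac13\sum_{j=0}^kc_jy_j .$$
Since $\sum_jc_j\le3$, the reward is 1-Lipschitz and lies in $[-1,1]$.

### B.2 Calculating the Parameters

Deleting the row $e_k$ from $[g_0\cdots g_k]$ leaves a triangular matrix with determinant $\prod_{j<k}c_j^{-1}$. So the generators are independent. Each of them is annihilated by the functional $\nu$ with coordinates
$$\nu_j:=c_j\,z_{j+1}\cdots z_k\quad(0\le j\le k),\qquad\nu_*:=-\nu_0\Delta t .$$
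Hence $K_\theta(x)=\ker\nu$. Note that $\nu_0=\mathbf 1_{b=\beta}$ and $\|\nu\|_\infty=\nu_k=1$.

By Cramer's rule, the maximal minors are proportional, up to sign, to the coordinates of $\nu$. The largest is therefore the one just computed, which does not depend on $\theta$. Thus $V=1$.

The following lemma, applied with $y^0=g_0$, gives $S\ge\frac13$.

**Lemma B.1.** *Suppose $\mathcal D$ is the ball of radius 1 around a point $o$ within $\mu^{-1}(1)$. If every $K_\theta(x)^\flat$ contains a point $y^0$ with $\|y^0-o\|\le\frac12$, then $S\ge\frac13$.*

*Proof.* Let $y\in K_\theta(x)^\flat$ have $\|y-o\|=1+h$ with $h>0$, so that $\operatorname{dist}(y,\mathcal D)\ge h$. By convexity of the norm, the point $y+\frac h{h+1/2}(y^0-y)$ lies in $K_\theta(x)^+$. Its distance from $y$ is at most $h\cdot\frac{h+3/2}{h+1/2}\le3h$. ∎

The description of $\nu$ also yields the two facts needed below.

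- If $b=\beta$, then $\nu_j=c_j$ for $0\le j\le k$, so the reward equals $\Delta t/3$ throughout $K_\theta(x)^+$. Taking $a=\sigma$ gives $v(\theta)\ge\Delta/3$.
- If $b\ne\beta$, then $\nu_0=\nu_*=0$, so $e_*+se_0\in K_\theta(x)^+$ for every $s\in[-1,1]$.

### B.3 Proof of the Lower Bound

**Lemma B.2.** *In this bandit, every policy has worst-case regret at least $\frac1{700}\min(N,p\sqrt{BN})$.*

*Proof.* Draw $\beta\in\mathcal B$ and vectors $\sigma^b\in\{\pm1\}^p$, one for each box, uniformly and independently. The true hypothesis is $(\beta,\sigma^\beta)$. Let $T:=\lfloor4N/B\rfloor$.

On round $n$, nature answers the arm $(b,a)$ with one of the outcomes $e_*\pm e_0$, where the sign has mean
$$s_n:=\begin{cases}\Delta\langle a,\sigma^b\rangle/p&\text{if }b=\beta\text{, or this is one of the first }T\text{ visits to }b,\\0&\text{otherwise.}\end{cases}$$
For every value of the drawn variables this is an admissible nature policy. Indeed, in box $\beta$ the mean outcome is $g_0$, and in the other boxes the second fact applies. The conditional expected reward is $s_n/3$.

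Let $Q$ be the process obtained by deleting the clause "$b=\beta$". It is independent of $\beta$. Couple the two processes using the same randomness. They coincide unless the $Q$-run visits $\beta$ more than $T$ times. At most $N/(T+1)<B/4$ boxes are visited that often, so this has probability at most $\frac14$. Since $|s_n|\le\Delta$,
$$\mathrm E\sum_ns_n\le\mathrm E_Q\sum_ns_n+\frac{\Delta N}2.\tag{4}$$

Let $U_{bl}$ be the sum of the coordinate $a_l$ over the first $T$ visits to $b$, or over all visits if there are fewer. Then $|U_{bl}|\le T$, and
$$\mathrm E_Q\sum_ns_n=\frac\Delta p\sum_{b\in\mathcal B}\sum_{l=1}^p\mathrm E_Q[\sigma_l^bU_{bl}].$$
Fix $b,l$ and all the signs other than $\sigma_l^b$. Let $Q_\pm$ be the resulting laws of the history for $\sigma_l^b=\pm1$. Along any history, their conditional means differ on at most $T$ rounds, each time by $2\Delta/p$.

The Kullback–Leibler divergence between signs with means $s,s'\in[-\frac12,\frac12]$ is at most $(s-s')^2/(1-s'^2)\le\frac43(s-s')^2$. The chain rule and Pinsker's inequality give
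$$d_{\mathrm{TV}}(Q_+,Q_-)\le\frac\Delta p\sqrt{\frac{8T}3}.$$
The conditional expectation of $\sigma_l^bU_{bl}$ is at most $T$ times this distance. Using $T\le4N/B$ and the definition of $\Delta$,
$$\mathrm E_Q\sum_ns_n\le\Delta BT\cdot\frac\Delta p\sqrt{\frac{8T}3}\le14\,\Delta N\cdot\frac\Delta p\sqrt{\frac NB}\le\frac{\Delta N}4 .$$
By (4), the average regret is at least $\frac13(\Delta N-\frac34\Delta N)=\Delta N/12$. Some hypothesis and some admissible nature policy attain at least this average. ∎

*Proof of Theorem 7.1.* Write $d:=k+1$ and $M:=\binom{D+k}{k+1}$. Take $p:=\lceil D/(2d)\rceil$ and $J:=D-p\ge1$. Let $\mathcal B$ contain all permitted vectors, so that $B=B_J$, where $B_j:=\binom{j+k-1}k$.

We have $B_{j-1}/B_j=1-k/(j+k-1)$. Passing from $B_{D-1}$ to $B_J$ takes $p-1<D/(2d)$ such factors, each with $j\ge3D/4$. Their product is at least $1-\frac D{2d}\cdot\frac{4k}{3D}\ge\frac13$. Hence
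$$B\ge\frac{B_{D-1}}3=\frac{(D-1)\,d\,M}{3(D+k)(D+k-1)}\ge\frac{D\,d\,M}{6(D+d)^2}.$$
Also $p\ge(D+d)/(3d)$, because $D\le2dp$ and $d\le dp$. Therefore $p^2B\ge DM/(54d)$. Lemma B.2 completes the proof, since $700\sqrt{54}<6000$. ∎

*Proof of Proposition 8.1.* Take $J=2k$ and $p=1$, and let $\mathcal B$ consist of the 0–1 vectors with $k$ ones. Then $B=\binom{2k}k\ge2^k$, so $\Delta=\frac1{56}$ for all $N\le2^k$. Lemma B.2 gives the regret bound.

All $z_i$ lie in $\{0,1\}$, so we may take $\varepsilon=1/k$. If $y=\sum_iu_ig_i$, then
$$u_0=y_*,\qquad u_1=y_0-\Delta tu_0,\qquad u_{j+1}=z_ju_j+y_j/k\quad(0<j<k),\qquad y_k=-z_ku_k .$$
These identities give $\|u\|_\infty\le3\|y\|$ and $\|y\|\le2k\|u\|_\infty$. ∎

## Appendix C: Lower Bound for Scaling with $p$

We first analyze a model bandit, and then find an arbitrarily accurate copy of it inside the given family.

### C.1 The Model Bandit

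Fix integers $B,m\ge1$, and put
$$H:=\max\Big(3,\big\lceil8\sqrt{N/(mB)}\,\big\rceil\Big),\qquad\Delta:=\frac1H\ge\frac19\min\Big(1,\sqrt{mB/N}\Big).$$
Arms $(b,a)$ and hypotheses $(\beta,\sigma)$ range over $\{1,\dots,B\}\times\{\pm1\}^m$. Outcomes are triples $y=(1,s,\zeta)$ with $|s|\le1$, $\zeta\in\mathbb R^m$ and $\|\zeta\|_1\le1$. The norm on $\mathcal Y$ is then $\max(|\mu(y)|,|s|,\|\zeta\|_1)$. The constraint and the reward are
$$F^0(y):=s+\langle\sigma,\zeta\rangle-\Delta\mathbf 1_{b=\beta}\,\mu(y),\qquad r:=\tfrac12\big(s+\langle a,\zeta\rangle\big).$$
The reward is 1-Lipschitz and lies in $[-1,1]$. The arm $(\beta,\sigma)$ guarantees expected reward $\Delta/2$.

**Lemma C.1.** *There are admissible nature policies, one for each hypothesis, against which every agent has expected total reward at most $\Delta N/4$ when the hypothesis is uniformly random.*

*Proof.* Each box $b$ contains $m$ random walks on the integers, started at 0 and stopped at $\pm H$. They are run one after another, with one step per visit to the box. If walk $l$ is at position $X$ and makes the step $\xi\in\{\pm1\}$, the outcome is
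$$(s,\zeta)=\xi\cdot(X/H,\ e_l),$$
where $e_l$ is the $l$-th basis vector of $\mathbb R^m$. Once all its walks have stopped, the box is *finished*, and it outputs $(s,\zeta)=(\Delta\mathbf 1_{b=\beta},0)$ from then on.

In a box $b\ne\beta$ the steps are fair, so $F^0$ has mean zero. In box $\beta$, walk $l$ is a simple random walk conditioned to stop at $\sigma_lH$. From position $X$, that event has probability $(H+\sigma_lX)/(2H)$. By Bayes' rule, $\mathrm E\xi=\sigma_l/(H+\sigma_lX)$, and hence
$$\mathrm E\big[s+\langle\sigma,\zeta\rangle\big]=\Big(\frac XH+\sigma_l\Big)\frac{\sigma_l}{H+\sigma_lX}=\frac1H=\Delta .$$
So the policy is admissible.

A simple random walk stops at each endpoint with probability $\frac12$. We can therefore generate the same joint law as follows. Draw $\beta$ and independent unconditioned walks for all boxes, and *define* $\sigma$ by the endpoints of the walks in box $\beta$. In particular, every step is fair given $\beta$ and the history. The conditional expected reward is thus 0 until box $\beta$ finishes, and at most $\Delta/2$ afterwards.

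It remains to show that box $\beta$ finishes within $N$ rounds with probability at most $\frac12$. Until it finishes, the run agrees with a reference run in which every finished box outputs $(0,0)$. The reference run is independent of $\beta$, so it suffices to show that it finishes at most $B/2$ boxes in expectation.

Call a walk *short* if it stops within $H^2/8$ steps. By Kolmogorov's maximal inequality, this has probability at most $\frac18$. By Markov's inequality, the expected number of boxes with at least $m/2$ short walks is at most $B/4$. Every other box needs more than $mH^2/16\ge4N/B$ visits to finish, so at most $B/4$ of those finish. ∎

### C.2 Proof of the Lower Bound

*Proof of Theorem 7.2.* Put $p':=\max(p,2)\le D$, $B:=\lceil D/2\rceil$ and $m:=\lfloor p'/2\rfloor$. Then $mB\ge pD/6$.

Let $E(u):=\mathbb R\Phi(u)+\operatorname{im}d\Phi(u)$. There is a point $u$ with $\dim E(u)\ge p'$. For $p\ge2$ this follows from the rank assumption. For $p=1$, if $\Phi$ and $\Phi'$ were everywhere dependent, the image of $\Phi$ would lie in a line through the origin, contrary to $D\ge2$.

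We claim there are $u_1,\dots,u_B\in\mathbb R^p$ such that the vectors $\Phi(u_b)$ are independent and their span $\mathcal T$ satisfies
$$\dim\big(E(u_b)+\mathcal T\big)\ge\min(D,\ p'+B-1)\quad\text{for every }b.$$
Independence can be arranged because the image of $\Phi$ spans $\mathcal Z$. The inequality for a single $b$ can be arranged by choosing $u_b$ first, and then choosing each other $\Phi(u_{b'})$ outside the current span for as long as that span is proper. Each of these $B+1$ conditions is thus guaranteed by the non-vanishing of a minor that is a non-zero polynomial in $(u_1,\dots,u_B)$. They therefore hold simultaneously at some point.

It follows that the image of each $d\Phi(u_b)$ in $\mathcal Z/\mathcal T$ has dimension at least $\min(\lfloor D/2\rfloor,p'-1)\ge m$. A generic linear map $\pi:\mathcal Z\to\mathbb R^m$ vanishing on $\mathcal T$ then makes every $\pi\circ d\Phi(u_b)$ onto. Choose vectors $w_{\beta\sigma}$ with $\pi\,d\Phi(u_\beta)w_{\beta\sigma}=\sigma$. Choose functionals $P_b\in\mathcal Z^\star$ with $P_b(\Phi(u_\beta))=\mathbf 1_{b=\beta}$, and let $\psi:=\sum_bP_b$.

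Keep the arms, outcomes and reward of the model bandit. For $\epsilon>0$, let $\mathcal H$ consist of the points $\theta_{\beta\sigma}:=\Phi(u_\beta+\epsilon w_{\beta\sigma})$, and define
$$F_{(b,a),z}(y):=\psi(z)s+\epsilon^{-1}\langle\pi z,\zeta\rangle-\Delta P_b(z)\mu(y).$$
This is bilinear in $z$ and $y$. As $\epsilon\to0$, we have $P_b(\theta_{\beta\sigma})\to\mathbf 1_{b=\beta}$ and $\epsilon^{-1}\pi\theta_{\beta\sigma}\to\sigma$. So each of the finitely many functionals $F_{x\theta}$ converges to the corresponding $F^0$.

The dual norms of the functionals $F^0$ lie in $[2,\frac73]$, and each kernel contains the point $(1,\Delta\mathbf 1_{b=\beta},0)$, where $\Delta\le\frac13$. For small $\epsilon$, Assumption 4 therefore holds with $D_W=1$ and $R\le2$, and Lemma B.1 gives $S\ge\frac13$. Moreover, $v(\theta_{\beta\sigma})\ge\Delta/2-o(1)$.

Under each outcome distribution used in Lemma C.1, $F_{x\theta}$ has mean $o(1)$, uniformly. At the outcomes $(1,\pm1,0)$, its values have opposite signs and are bounded away from zero. Mixing in one of these two outcomes with probability $o(1)$ makes the mean exactly zero. If such an outcome ever occurs, nature continues with any admissible policy.

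Since $N$ is fixed, this modification changes the expected total reward by $o(1)$, uniformly over agent policies. The average regret is thus at least
$$\frac{\Delta N}2-\frac{\Delta N}4-o(1)\ge\frac1{36\sqrt6}\min\big(N,\sqrt{pDN}\big)-o(1).$$
As $36\sqrt6<100$, a sufficiently small $\epsilon$ proves the theorem. ∎
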